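Claude

*Autonomous unpublished manuscript*

UDC 004.052.42

# The cost of semantic verification: tight bounds on the size and parallel time of programs with fixed units of measurement

The article determines how much larger and slower a program may have to become in order to pass a check of its units of measurement.

**Topicality.** Such a check has been proposed as a stage in the automatic synthesis of efficient parallel programs. Buckingham's π-theorem suggests that it costs almost nothing.

**The goal** is to find the actual cost when every variable has one fixed unit, nonzero constants are dimensionless unless counted separately, and the program must be correct on all inputs, including those with zero entries. Division, radicals, comparisons, loops and arbitrary functions of dimensionless data are allowed.

**Research method.** Counting the sparse inputs that one operator can serve.

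**Results.** For the determinant of order $n$ with independent row and column units, the least number of multiplications and divisions in the program text is exactly $n(2^{n-1}-1)$. The least time of a statically scheduled parallel program is $2n-\frac14\log_2^2n+O(\log n)$. With $q\le n-3$ dimensioned constants, the least size is $2^{n-q}$ up to a factor polynomial in $n$. For $N$ inputs and $k$ base units with arbitrary exponents, $2\le k\le N/2$, the worst-case number of additional operators is $\binom Nk$ up to a factor polynomial in $k$.

**Conclusions.** In this model the check can turn polynomial size into exponential size and polylogarithmic time into linear time.

***Keywords:*** *semantic verification, units of measurement, time-parameterized programs, π-theorem, determinant, lower bounds.*

## 1. Analysis of recent achievements and publications. Statement of the problem

Moroz [1] proposes a compilation-semantic verification of time-parameterized parallel programs. The user declares the units of the inputs and outputs. The verifier derives one unit for each operator and compares the derived output units with the declared ones. Since the method is meant for systems that synthesize highly efficient programs, it matters whether efficient programs that pass it exist.

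The standard theory suggests that they do. By the π-theorem [2], a function that respects changes of units is a monomial times a function of dimensionless ratios. One can therefore form the ratios, run any algorithm on them, and restore the unit. Kennedy [3] established a version of the theorem for typed programs, and Allen [4] has recently extended it to programs with unit conversions. However, a ratio needs a nonzero denominator. Which inputs are nonzero is known only at run time, while the units are fixed beforehand.

The closest lower bounds come from algebraic complexity:

– Jerrum and Snir [5] proved that a monotone circuit for the permanent needs exactly $n(2^{n-1}-1)$ multiplications. The corresponding bound on monotone depth is due to Shamir and Snir [6].

– Nisan and Wigderson [7] studied division-free circuits whose gates are homogeneous in prescribed groups of variables. When the groups are the rows and the columns of a matrix, monotone counting applies directly. The case of Theorems 1 and 2 below for straight-line programs over $+,-,\times$ should therefore be regarded as known.

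– Landsberg and Ressayre [8] proved an exponential bound for determinantal representations that respect symmetries. Fournier, Limaye, Srinivasan and Tavenas [9] proved that weighted homogeneity can have superpolynomial cost for formulas.

None of these bounds covers division or branching, both of which occur in the example program of [1]. This matters: division can shorten monotone computations exponentially [10], and Gaussian elimination passes the unit check and finds the determinant of almost every matrix with $O(n^3)$ operators.

The goal of the article is to obtain tight bounds for programs with division, branching and loops. The counting over permutations follows [5, 6]. The new elements are the reduction through sparse inputs, a covering inequality that allows units to overlap and cancel, the treatment of dimensioned constants, and the worst-case cost of the π-theorem.

## 2. Research and results

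**Initial data.** A *unit* is a vector in $\mathbb Q^k$, the list of exponents of $k$ base units. The vector $0$ means dimensionless. A problem consists of:

– input units $u_1,\dots,u_N$ and an output unit $u_0$;

– a function $F:\mathbb R^N\to\mathbb R$ that is *covariant*, that is,

$$F(\theta\cdot x)=e^{\langle u_0,\theta\rangle}F(x)\quad\text{for all }\theta\in\mathbb R^k,\qquad\text{where }(\theta\cdot x)_i=e^{\langle u_i,\theta\rangle}x_i .$$

**Required.** A *unit-correct program* that halts with the value $F(x)$ for every $x\in\mathbb R^N$. This is a finite list of operators from Table 1. Each variable $z$ is real and has one fixed unit $[z]$. The input and output variables have the prescribed units, and all variables other than the inputs start at zero.

*Table 1. Operators and their unit rules*

| Kind | Operator | Rule |
|---|---|---|
| constant | $z:=c$ | $c=0$ or $[z]=0$ |
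| additive | $z:=x$; $z:=x\pm y$; $z:=(w\ne0\ ?\ x:y)$ | $[z]=[x]=[y]$, $[w]=0$ |
| multiplicative | $z:=xy$; $z:=x/y$ | $[z]=[x]+[y]$; $[z]=[x]-[y]$ |
| power | $z:=\lvert x\rvert^\alpha$ for a fixed rational $\alpha\ne0$ | $[z]=\alpha[x]$ |
| test | $z:=1$ if $x<y$, else $0$; likewise for $x=y$ | $[x]=[y]$, $[z]=0$ |
| function | $z:=\varphi(x,y)$ for any $\varphi:\mathbb R^2\to\mathbb R$ | $[z]=[x]=[y]=0$ |
| jump | if $w\ne0$, go to a given operator | $[w]=0$ |

By convention $x/0=0$ and $|0|^\alpha=0$. The lower bounds then also apply to programs that must avoid these cases. The *size* of a program is the number of operators in its text. An *unrestricted* program is one in which the unit rules are ignored.

A *time-parameterized* program has no jumps and expresses branching by the selection operator. It never overwrites an input and assigns every other variable at most once. Each operator is executed at one of the ticks $1,\dots,T$, later than the operators that produce its operands. The number $T$ is its *time*. The number of processors is unlimited.

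The main example is the determinant of a matrix in which the unit of each entry is a row unit times a column unit. This is the usual form of a dimensioned matrix [11]. Write units as $t=(t',t'')\in\mathbb Q^n\times\mathbb Q^n$, let $e_i$ be the standard basis vectors and $\mathbf 1=(1,\dots,1)$, and put

$$[x_{ij}]=(e_i,e_j),\qquad[\det]=(\mathbf 1,\mathbf 1),\qquad n\ge2. \tag{1}$$

Unrestricted programs compute the determinant in polynomial size and time $O(\log^2n)$ [12].

**Results.**

**Theorem 1.** *The least number of multiplicative operators in a unit-correct program for the determinant with units (1) is $n(2^{n-1}-1)$. The lower bound holds for every unit-correct program with these units that returns a nonzero value on each permutation matrix.*

**Theorem 2.** *Let $\ell=\lceil\log_2n\rceil$, $n_j=\lceil n/2^j\rceil$ and $K_n=\prod_{j=0}^{\ell-1}\binom{n_j}{n_{j+1}}$. The least time $T_n$ of a unit-correct time-parameterized program for the determinant with units (1) satisfies*

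$$\log_2K_n\le T_n\le\log_2K_n+2\ell .$$

*In particular, $T_n=2n-\frac14\log_2^2n+O(\log n)$.*

A *dimensioned constant* is an operator $z:=c$ with $c\ne0$ and $[z]\neq0$. Its value and unit are chosen by the programmer.

**Theorem 3.** *Suppose that at most $q$ dimensioned constants are allowed, where $0\le q\le n-3$. Every otherwise unit-correct program for the determinant with units (1) has at least*

$$\binom{n-q}{\lfloor(n-q)/2\rfloor}\ \ge\ \frac{2^{n-q}}{n-q+1}$$

*multiplicative operators. Size $O(n^4+n^22^{n-q})$ is sufficient.*

Theorem 3 also covers a verifier that tolerates some mismatches. For example, Table 4 of [1] assigns the unit m² to the sum of an area and a dimensionless number. A mismatched comparison, or a mismatched sum that takes the unit of one operand, can be repaired with one multiplication by a dimensioned constant of value 1. Thus a determinant program of polynomial size needs at least $n-O(\log n)$ such mismatches or dimensioned constants in total.

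**Theorem 4.** *(a) If a covariant function of $N$ inputs has an unrestricted program of size $S$, then it has a unit-correct program of size $S+O(N^22^N)$. If the number of base units is $k\le N/2$, then size $S+O\big(k^3\binom Nk\big)$ is sufficient.*

*(b) For all $2\le k\le N/2$ there are units $u_0,\dots,u_N\in\mathbb Z^k$ and a covariant function with the following properties. It has an unrestricted loop-free program of size $O(k^2N)$, whose only transcendental operations are $\ln$ and $\exp$. Every unit-correct program for it has at least $\binom Nk/(k-1)^2$ multiplicative operators.*

No bound on the size of the exponents in (b) is claimed. The proofs are divided into six stages.

### Stage 1. Units of nonzero values

The following observation is an operational form of a familiar fact about unit-typed programs [3, 4].

**Lemma 1.** *In any run, the unit of a variable that holds a nonzero value lies in the rational span of the units of the nonzero inputs and of the dimensioned constants.*

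*Proof.* Use induction on the run. A nonzero result of an additive operator has the unit of a nonzero operand. A nonzero result of a multiplicative or power operator requires all operands to be nonzero. Every other nonzero result is dimensionless or is a dimensioned constant. ∎

Call a multiplicative operator *active* in a run if it is executed at least once with both operands nonzero. Write $[n]=\{1,\dots,n\}$. For a permutation $\pi$ of $[n]$, the *run on $\pi$* has $x_{i,\pi(i)}=1$ and all other entries zero. The units of its nonzero inputs span

$$L_\pi=\{t:\ t'_i=t''_{\pi(i)}\text{ for all }i\}.$$

If $t\in L_\pi$, then $\pi$ maps the *row support* $\operatorname{supp}t'$ onto the *column support* $\operatorname{supp}t''$.

Consider two lists of nonnegative integers with equal sums, padded with zeros to equal length. The first *majorizes* the second if, for every $j$, its $j$ largest entries sum to at least as much as the $j$ largest entries of the second. It is standard that the first list can then be obtained from the second by *transfers*, each of which moves 1 from an entry to an entry at least as large. A transfer does not decrease the product of the factorials of the entries.

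### Stage 2. A covering inequality

For $a+b+c=n$ and $0\le s\le n$ put

$$M(a,b,c)=\frac{n!}{a!\,b!\,c!},\qquad w_j=n\binom{n-1}j,\qquad\Phi(s)=\sum_{j=1}^{s-1}w_j .$$

Thus $\Phi(0)=\Phi(1)=0$ and $\Phi(n)=n(2^{n-1}-1)$. The next inequality is the one behind the bound of [5]. A proof is included for completeness.

**Lemma 2.** *If $a,b,c\ge0$ and $a+b+c=n$, then $\Phi(a+b)-\Phi(a)-\Phi(b)\le M(a,b,c)$.*

*Proof.* Assume $a,b\ge1$, since otherwise the left side is zero. From $w_j=w_{n-1-j}$ it follows that $\Phi(s)+\Phi(n-s)=\Phi(n)-n$ for $1\le s\le n-1$. If $c=0$, the claim is therefore $n\le\binom na$, which is true.

If $c\ge1$, the left side equals $\Phi(n)-n-\Phi(a)-\Phi(b)-\Phi(c)$. This is symmetric in $a,b,c$, so assume $b\le a\le c$. Consider

$$R=\frac{\Phi(a+b)-\Phi(a)}{M(a,b,c)}=\sum_{j=0}^{b-1}\frac{a!\,b!\,c!}{(a+j)!\,(c+b-1-j)!}.$$

The claim holds whenever $R\le1$. Each summand is nonincreasing in $a$ and $c$, and is at most $b!/(b+1)^{b-1}$.

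– If $b=1$, then $R=1$.

– If $b=3$, then $R\le\frac3{10}+\frac38+\frac3{10}<1$.

– If $b\ge4$, then $R\le b\cdot b!/(b+1)^{b-1}\le24b/(b+1)^3<1$.

– If $b=2$, then $R=\frac2{a+1}+\frac2{c+1}\le1$, unless $a=2$ and $c\in\{2,3,4\}$. In these three cases the claim itself reads $90\le90$, $203\le210$ and $392\le420$. ∎

Now consider the following process. Initially a family $\mathcal F$ consists of the empty set and the singletons of $[n]$. A *step* chooses disjoint sets $X,Y\in\mathcal F$ and adds **all subsets** of $X\cup Y$ to $\mathcal F$. Its cost is

$$\omega(X,Y)=M(|X|,\,|Y|,\,n-|X|-|Y|).$$

The free subsets will account for cancellation of units under division. Because of them, a step can be useful many times, and the process need not have the form of a tree.

**Lemma 3.** *Every sequence of steps that adds $[n]$ to $\mathcal F$ has total cost at least $\Phi(n)$.*

*Proof.* The family is always closed under taking subsets. Define the value of a partition of $[n]$ as the sum of $\Phi(|A|)$ over its blocks $A$. Let $\Psi(\mathcal F)$ be the largest value of a partition with all blocks in $\mathcal F$. Initially $\Psi=0$, and finally $\Psi\ge\Phi(n)$. It suffices to show that a step increases $\Psi$ by at most its cost.

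The value does not decrease when the list of block sizes is replaced by one that majorizes it. Indeed, a transfer from size $y$ to size $x\ge y\geq1$ gains $w_x$ and loses at most $w_{y-1}$. Since $y-1\le x\le n-y$, we have $w_x\ge w_{y-1}$.

Let $U=X\cup Y$, and take an optimal partition after the step. If no block lies in $U$, then $\Psi$ has not changed. Otherwise merge all blocks that lie in $U$ into one block $A$. The partition remains optimal, and its other blocks belong to the old family.

Suppose that $|A|+|U|\ge n$. Replace $A$ by $U$ and every other block $B$ by $B\setminus U$. The new sizes majorize the old ones, for two reasons. The union of $j$ old blocks that include $A$ is covered by at most $j$ new blocks. A union of old blocks that omits $A$ has size at most $n-|A|\le|U|$. Hence one may assume that

$$A=U\qquad\text{or}\qquad|A|<n-|U|.$$

Split $A$ into $A\cap X$ and $A\cap Y$, of sizes $a$ and $b$. All blocks now belong to the old family. By Lemma 2, the increase of $\Psi$ is at most $M(a,b,n-a-b)$. If $A=U$, this is the cost of the step.

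In the remaining case $|X|\ge a$, $|Y|\ge b$ and $n-|U|>a+b$. These three numbers sum to $n$, so each lies between $\min(a,b)$ and $n-a-b$. Therefore $(a,b,n-a-b)$ majorizes $(|X|,|Y|,n-|U|)$, and $M(a,b,n-a-b)\le\omega(X,Y)$. ∎

### Stage 3. The number of multiplicative operators

*Proof of Theorem 1.* For a multiplicative operator $g$ with operand units $s,t$, put

$$X_g=\operatorname{supp}s',\qquad Y_g=\operatorname{supp}t'\setminus X_g,\qquad\omega_g=\omega(X_g,Y_g).$$

If $g$ is active on $\pi$, then $s,t\in L_\pi$ by Lemma 1. This determines $\pi(X_g)$ and $\pi(Y_g)$. Hence $g$ is active on at most $n!/\omega_g$ permutations.

Fix $\pi$ and follow its run. At the first execution of each $g$ with two nonzero operands, perform the step $(X_g,Y_g)$. By induction, the row support of every variable holding a nonzero value belongs to $\mathcal F$, and so every step is legal. Indeed, inputs have singleton supports and dimensionless variables have empty support. Additive and power operators repeat the support of a nonzero operand. The result of $g$ has row support inside $X_g\cup Y_g$.

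The output is nonzero and has row support $[n]$. Lemma 3 gives $\sum_{g\text{ active on }\pi}\omega_g\ge\Phi(n)$. If $G$ is the number of multiplicative operators, summation over $\pi$ yields $n!\,G\ge n!\,\Phi(n)$.

For the upper bound, take $j=2,\dots,n$ in turn and compute all minors of order $j$ in the first $j$ rows by expansion along row $j$. This is unit-correct and uses $\sum_{j=2}^nj\binom nj=n(2^{n-1}-1)$ multiplications. ∎

### Stage 4. Parallel time

*Proof of Theorem 2.* For each $\pi$, walk backwards from the output through variables that are nonzero in the run on $\pi$. Maintain the intersection $C$ of the row supports of the visited variables. Initially $C=[n]$.

– At an additive operator, move to a nonzero operand $x$ or $y$.

– At a power operator, move to its operand.

– At a multiplicative operator, both operands are nonzero and their row supports cover $C$. Move to one whose row support contains at least half of $C$.

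The set $C$ stays nonempty, so the walk never meets a dimensionless variable. It ends at an input, with $|C|=1$. A walk is specified by at most $T$ binary choices, so there are at most $2^T$ walks.

Fix a walk, and let $d_1,d_2,\dots$ be the successive decreases of $|C|$. Their sum is $n-1$. At each point, $\pi(C)$ must be the intersection of the visited column supports. Hence at most $\prod_i d_i!$ permutations produce this walk.

Choose any $j$ of the decreases, in the order in which they occur. Each is at most half of what remains of $n$ after the earlier chosen ones are subtracted. Their sum is thus at most $n-n_j$. It follows that the list $(n_j-n_{j+1})_{j<\ell}$ majorizes $(d_i)$, and

$$2^T\ \ge\ \frac{n!}{\prod_{j<\ell}(n_j-n_{j+1})!}\ =\ K_n .$$

For the upper bound, expand each minor of order $m$ along its first $\lceil m/2\rceil$ rows. This gives a signed sum of $\binom m{\lceil m/2\rceil}$ products of two smaller minors. At least one sign is positive, so the sum can be formed by a balanced tree of additions and subtractions. Let $\tau(1)=0$ and

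$$\tau(m)=\tau(\lceil m/2\rceil)+1+\Big\lceil\log_2\binom m{\lceil m/2\rceil}\Big\rceil .$$

This function is nondecreasing. The program is therefore unit-correct with time at most $\tau(n)\le\log_2K_n+2\ell$.

Finally, $\log_2\binom m{\lceil m/2\rceil}=m-\frac12\log_2m+O(1)$. Summation over $m=n_0,\dots,n_{\ell-1}$ gives the asymptotic formula. ∎

### Stage 5. Dimensioned constants

*Proof of Theorem 3.* The constants may have any units, including that of the output. They are first removed, apart from multiples of that unit, by passing to a minor.

*Reduction.* Let $W$ be the span of their units, so $\dim W\le q$. For a set $P$ of matrix positions in distinct rows and columns, let $I$ and $J$ be the unused rows and columns, and put

$$V_P=\{t:\ t'_i=t''_j\text{ for all }(i,j)\in P\}.$$

Start with $P=\varnothing$. As long as some $t\in W\cap V_P$ has $t'_i\ne t''_j$ with $(i,j)\in I\times J$, add $(i,j)$ to $P$. Each addition lowers $\dim(W\cap V_P)$. The procedure therefore stops with $m=|I|=|J|\ge n-q\geq 3$. At that point every vector of $W\cap V_P$, restricted to the coordinates $I$ and $J$, is a multiple of $(\mathbf 1,\mathbf 1)$.

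Write $W=(W\cap V_P)\oplus W_1$. Since $W_1\cap V_P=0$, there is a linear map $\Lambda:\mathbb Q^{2n}\to\mathbb Q^I\times\mathbb Q^J$ that vanishes on $W_1$ and equals the coordinate restriction on $V_P$. Apply $\Lambda$ to all units of the program. The unit equations of Table 1 are linear, so they remain valid.

The inputs at the positions of $P$ are now dimensionless. Set them to 1, and set all other inputs outside $I\times J$ to 0. After renumbering, the result is a program for $\pm\det$ of order $m$ with units (1). The units of its constants are multiples of $(\mathbf 1,\mathbf 1)$, so they lie in every $L_\pi$.

*Balanced operators.* For a multiplicative operator with operand units $s,t$, partition $[m]$ according to the value of the pair $(s'_i,t'_i)$. Call the operator *balanced* if every class has at most $m/2$ elements.

If the operator is active on $\pi$, then $s,t\in L_\pi$, which determines the image of each class under $\pi$. By majorization, a balanced operator is active on at most $\lfloor m/2\rfloor!\,\lceil m/2\rceil!$ permutations. The lower bound will follow once every $\pi$ is shown to have an active balanced operator.

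Suppose that some $\pi$ has none. If $t'$ takes one value on more than $m/2$ coordinates, denote this value by $\nu(t)$. It is defined for the units of constants, and it equals 0 for the units of inputs because $m\ge3$. At an active operator, the class with more than $m/2$ elements shows that $\nu(s\pm t)=\nu(s)\pm\nu(t)$. Also $\nu(\alpha t)=\alpha\nu(t)$. Hence $\nu$ is defined for the unit of every nonzero value in the run. Put $\gamma(t)=t'_1-\nu(t)$.

Repeat the run with the entry $x_{1,\pi(1)}$ changed from 1 to 2. By induction, the same operators are executed, zero values stay zero, and each nonzero value of unit $t$ is multiplied by $2^{\gamma(t)}$. This holds for inputs and constants. It is preserved by additive operators, by power operators, and by active multiplicative operators, on which $\gamma$ is additive. The operands of a test are multiplied by the same positive factor, and $\gamma(0)=0$. Thus tests, function values and jumps are unchanged.

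Since $\gamma(\mathbf 1,\mathbf 1)=0$, the output is unchanged as well. But the determinant has doubled, which is a contradiction. Hence there are at least $\binom m{\lfloor m/2\rfloor}$ balanced operators, where $m\ge n-q$.

*Upper bound.* Divide each column $j>n-q$ by a constant of value 1 and unit $(0,e_j)$. Then, for $i=1,\dots,n$:

– find an unused column $j$ with $x_{ij}\ne0$, and return 0 if there is none;

– record $\pi(i)=j$ in a dimensionless variable and mark the column as used;

– from every unused column $l$, subtract $x_{il}/x_{ij}$ times column $j$.

With a separate block of code for each pair $(i,j)$, this elimination is unit-correct and has size $O(n^4)$. The determinant of the divided matrix is $\operatorname{sgn}(\pi)\prod_ix_{i,\pi(i)}$, in terms of the final entries.

The unit of the product of the first $i$ pivots depends only on $i$ and on the set $\pi([i])\cap[n-q]$. For each such pair provide one variable and one block of $O(n)$ operators. The block reads $\pi(i+1)$, multiplies by the corresponding pivot and jumps to the next block. This takes $O(n^22^{n-q})$ operators. Finally multiply by the sign and by the $q$ constants. ∎

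For $q=0$ this construction shows where the cost arises. Elimination with pivoting passes the check at polynomial size. The exponential part is the multiplication of the $n$ pivots, whose units are not known in advance.

### Stage 6. The worst-case cost of the π-theorem

*Proof of Theorem 4(a).* List the sets $B\subseteq[N]$ for which $(u_i)_{i\in B}$ is linearly independent, in order of decreasing size and including $\varnothing$. The program finds the first $B$ such that $x_i\neq0$ for all $i\in B$. Then $(u_i)_{i\in B}$ is a basis of the span $L$ of the units of the nonzero inputs.

If $u_0\notin L$, some $\theta$ fixes $x$ and has $\langle u_0,\theta\rangle\ne0$. Covariance gives $F(x)=0$, and the program returns 0.

Otherwise, for $t=\sum_{i\in B}\alpha_iu_i$ put $\rho(t)=\prod_{i\in B}|x_i|^{\alpha_i}$. This is a positive quantity of unit $t$, computed by $O(|B|+1)$ operators. Set $y_i=x_i/\rho(u_i)$ if $u_i\in L$, and $y_i=0$ otherwise. The $y_i$ are dimensionless. Moreover $y=\theta\cdot x$ for any $\theta$ with $\langle u_i,\theta\rangle=-\ln|x_i|$ for $i\in B$. Hence

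$$F(x)=\rho(u_0)\,F(y).$$

One copy of the given program, with all variables dimensionless, computes $F(y)$ for every $B$. Each $B$ needs $O(N(|B|+1))$ further operators, which proves the first bound.

Now let $k\le N/2$. For $|B|=k$, compute only $\rho(e_1),\dots,\rho(e_k)$, using $O(k^2)$ operators. A shared block of size $O(kN)$ obtains all the $\rho(u_i)$ from these values. For $r<k$ we have $N\binom Nr\le2k\binom N{r+1}\le2k\binom Nk$. The total overhead is therefore $O\big(k^3\binom Nk\big)$. ∎

Part (b) needs units in sufficiently general position. The next lemma is a case of the optimal list-decoding bound for generic codes; see Brakensiek, Gopi and Makam [13, Theorem 1.4]. A direct proof of this case is given.

**Lemma 4.** *For $2\le k\le N$ there are $u_0,\dots,u_N\in\mathbb Z^k$ such that:*

– *any $k$ of them are linearly independent;*

– *every nonzero $t\in\mathbb Q^k$ has at most $k-1$ representations $t=\sum_{i=1}^N\alpha_iu_i$ with fewer than $k$ nonzero coefficients.*

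*Proof.* Call a complex $k\times N$ matrix $A$ bad if $A\alpha^1=\dots=A\alpha^k=t\ne0$ for some distinct $\alpha^1,\dots,\alpha^k\in\mathbb C^N$, each with fewer than $k$ nonzero entries. Suppose that a bad matrix has entries that are algebraically independent over $\mathbb Q$.

Choose a nonzero row vector $h_j$ that annihilates the columns of $A$ indexed by $\operatorname{supp}\alpha^j$. All $k$ vectors $h_j$ annihilate $t$, so they are linearly dependent. Take a minimal dependent subfamily, indexed by $H$. Then $|H|\ge2$, and its relation $\sum_{j\in H}c_jh_j=0$ is unique up to a factor and has all $c_j\ne0$.

By algebraic independence, for every complex $k\times N$ matrix $E$ there is a derivation $D$ of the field $\mathbb C$ with $DA=E$ entrywise. Applying it gives

$$E\alpha^j+A\,D\alpha^j=Dt .$$

Since $\operatorname{supp}D\alpha^j\subseteq\operatorname{supp}\alpha^j$, we have $h_jA\,D\alpha^j=0$. Multiplication by $c_jh_j$ and summation give $\sum_{j\in H}c_jh_jE\alpha^j=0$ for all $E$. Equivalently, $\sum_{j\in H}c_j\alpha^j_ih_j=0$ for each $i$. By uniqueness of the relation, $\alpha_i^j$ does not depend on $j\in H$. This contradicts the distinctness of the $\alpha^j$.

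By Chevalley's theorem, the bad matrices form a constructible set defined over $\mathbb Q$. This set contains no matrix with algebraically independent entries, so it lies in the zero set of a nonzero polynomial. Choose an integer matrix outside that zero set with all $k\times k$ minors nonzero, and let $u_1,\dots,u_N$ be its columns. Choose $u_0\in\mathbb Z^k$ outside the finitely many hyperplanes spanned by $k-1$ columns. ∎

*Proof of Theorem 4(b).* Take the units of Lemma 4. If fewer than $k$ inputs are nonzero, put $F(x)=0$. Otherwise put

$$F(x)=e^{\langle u_0,\eta(x)\rangle},\qquad\eta(x)=\operatorname*{arg\,min}_{\eta\in\mathbb R^k}\sum_{i:\,x_i\ne0}\big(\langle u_i,\eta\rangle-\ln|x_i|\big)^2 .$$

Thus $F(x)$ is the characteristic scale of unit $u_0$ fitted to the data by least squares. The minimizer is unique and $\eta(\theta\cdot x)=\eta(x)+\theta$, so $F$ is covariant. Forming and solving the normal equations takes $O(k^2N)$ unrestricted operators.

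Consider a unit-correct program for $F$. For a $k$-element set $B\subseteq[N]$, run it with $x_i=1$ on $B$ and $x_i=0$ elsewhere. The output is 1. Define the support of a unit by its expansion in the basis $(u_i)_{i\in B}$. The nonzero inputs have singleton supports, while $u_0$ has support $B$.

Take the first moment at which a variable with support $B$ receives a nonzero value. The operator responsible is multiplicative, because additive and power operators repeat the support of a nonzero operand. Its operands have supports that are proper subsets of $B$ with union $B$. In particular, both operand units are nonzero.

By Lemma 4, each of these two fixed units has at most $k-1$ representations with fewer than $k$ terms. One operator therefore serves at most $(k-1)^2$ of the $\binom Nk$ sets $B$. ∎

### Examples

For $n=40$, Theorem 1 requires more than $2\cdot10^{13}$ multiplicative operators in the text of a determinant program.

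A loss also occurs with ordinary units. Let $x_i$ and $y_j$, $0\le i,j<n$, be the Taylor coefficients in time of a length and of a mass. Their units are $\mathrm{m\cdot s^{-i}}$ and $\mathrm{kg\cdot s^{-j}}$. The coefficients $z_l=\sum_{i+j=l}x_iy_j$ of the product can all be found with $O(n\log n)$ unrestricted operators by the fast Fourier transform.

A unit-correct program for all the $z_l$ needs $n^2$ multiplicative operators. To see this, set $x_i=y_j=1$ and all other inputs to zero. By Lemma 1 and the argument for Theorem 4(b), some multiplicative operator has operand units that are nonzero multiples of $[x_i]$ and $[y_j]$. These units determine $(i,j)$.

## Conclusions

For programs that give each variable one fixed unit and must work on inputs containing zeros, the following has been proved:

– for the determinant with independent row and column units, Laplace expansion is exactly optimal in the number of multiplicative operators and optimal within $O(\log n)$ ticks in parallel time, even against programs with division, radicals and branching;

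– allowing $q\le n-3$ dimensioned constants reduces the least size by a factor of $2^q$, up to a factor polynomial in $n$;

– with $k$ base units and arbitrary exponents, $2\le k\le N/2$, the worst-case overhead is $\binom Nk$ up to a factor polynomial in $k$, which is $\Theta(N^7)$ for the seven SI base units.

No improvement of the synthesis algorithm can overcome these bounds within the model. They do depend on its assumptions. If all inputs are known to be nonzero, one set $B$ suffices in Theorem 4(a), and the overhead is polynomial. The size bounds also do not cover subroutines whose units change from call to call. A synthesis system that is to avoid the cost must relax the model, for example in one of these two ways or by admitting enough dimensioned constants.
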